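# An absolute degree of corroboration for learning from text

Claude

*Autonomous unpublished manuscript*

**Abstract**

Watson showed that an indexed family of recursive languages which is identifiable from text can be identified by preferring the best corroborated hypothesis. His corroboration function is manufactured from a learner for the family. We show that one function serves for all families. It is recursive, and its value depends only on the language under test and on the data.

For a family indexed without repetitions, a recursive learner exists if and only if preferring the best corroborated hypothesis succeeds when hypotheses come into play at some recursive rate. Every slower rate then succeeds too. With an additional waiting rule, the method imitates any successful recursive learner for that indexing. Hence conservativeness, monotonicity and bounds on mind changes can be achieved together, for such an indexing, whenever they can be achieved separately.

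We also establish three limits. Preferring the least probable unrefuted hypothesis fails, for every probability, on one identifiable family of regular languages. Whether some finite measure on strings makes the size principle succeed on an indexed family is $\Sigma^1_1$-complete. Finally, if non-recursive languages are admitted, no single corroboration function with linearly ordered values serves all countable identifiable classes.

Keywords: Degree of Corroboration; Identification in the Limit; Size Principle.

## 1 Introduction

Popper [Po34] advised us to prefer the best corroborated of the hypotheses before us. Watson [Wa99] made this advice the basis of a unified treatment of inductive inference. He characterised several identification types by the existence of a suitable corroboration function, used by a canonical learner. In his proofs of existence, however, the function gives its highest value to whatever a given successful learner conjectures. One must therefore solve the learning problem before one can measure corroboration.

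For the advice to be a method, the measure has to be fixed first. Call a corroboration function *absolute* if its value depends only on the language under test and the data. It may not consult the target class, the rival hypotheses or the index of the hypothesis. We ask whether a recursive absolute function can do the work of all the special ones.

We construct such a function. The key is a feature which Watson took care to make explicit: only finitely many hypotheses are *in play* at any time. For a one-one indexing, all that a learner needs to know about the family, beyond membership in its languages, is how slowly to bring them into play (Theorem 1). This rate is not a disguised program, since any slower rate works equally well. The same kind of parameter accounts for the usual restrictions on learners (Theorem 3).

Section 2 fixes notation. Section 3 discusses Popper's notion of content, Section 4 defines our function, and Section 5 defines the learner. Section 6 contains the characterisations, including one for inaccurate data. Section 7 proves the three limits and Section 8 gives examples. We discuss earlier work in Section 9 and conclude in Section 10.

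## 2 Preliminaries

The finite alphabet $\Sigma$ contains letters $a$ and $b$. Other countable sets of data are coded as strings. A *language* is a non-empty subset of $\Sigma^*$, and a *text* for it is an infinite sequence with exactly that range. We write $t[n]$ for the first $n$ items of $t$. A finite sequence $\sigma$ has length $|\sigma|$ and range $\sigma^+$. It is *from* $L$ if $\sigma^+\subseteq L$, and otherwise it *refutes* $L$. Two sets *meet* if they intersect, and $\subset$ denotes proper inclusion.

**Definition 1** *An* indexing *of a class $\mathcal C$ is a list $\mathcal L=H_1,H_2,\ldots$ of its members such that $x\in H_i$ is decidable uniformly in $x$ and $i$. It is* one-one *if no language is repeated.*

We allow the list to stop if $\mathcal C$ is finite. From any indexing we may extract a one-one indexing, because the set of $i$ such that $H_i$ differs from all its predecessors is recursively enumerable (r.e.).

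A *learner* maps finite sequences to numbers or to the symbol ?. It need not be recursive. A *recursive* learner must halt on all sequences from languages in the class.

**Definition 2 (Go67; see Wa99)** *$\mathcal M$* identifies *a list $\mathcal L$ if, on every text for any $L$ in the list, its outputs converge to an index of $L$. It does so*

1. conservatively *if it departs from a conjecture only when the data refute it;*
2. strong monotonically *if $H_i\subseteq H_j$ whenever it conjectures $i$ and later $j$;*
3. monotonically *if $H_i\cap L\subseteq H_j$ whenever it conjectures $i$ and later $j$;*
4. finitely *if it conjectures only one index on each text.*

A class belongs to *LIM-TXT* if a recursive learner identifies some indexing of it. The types *CONSERV-TXT*, *SMON-TXT* and *FIN-TXT* add requirements 1, 2 and 4 respectively.

It costs nothing to treat a more general task.

**Definition 3** *A* problem *is an indexing $\mathcal L$ together with a recursive function $\lambda$ which gives each index a numerical label. A learner* solves *it if, for every $i$, it converges to $\lambda(i)$ on every text for $H_i$.*

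Identification of a one-one indexing is the case $\lambda(i)=i$. In a solvable problem, indices with different labels name different languages.

We use two standard facts. Neither assumes that the learner is recursive.

**Fact 1 (BB75; see OSW86)** *Suppose $\mathcal M$ converges to $v$ on every text for $L$. Then every sequence from $L$ extends to a* locking sequence*: a sequence $\sigma$ from $L$ such that $\mathcal M(\tau)=v$ for every $\tau$ from $L$ which extends $\sigma$.*

**Fact 2 (An80; see OSW86)** *A countable class $\mathcal C$ is identified by some learner iff every $L\in\mathcal C$ has a* tell-tale*: a finite $T\subseteq L$ such that no $H\in\mathcal C$ satisfies $T\subseteq H\subset L$.*

## 3 Popper's Notion of Content

Popper describes the content of a theory in two ways. In the first, a theory says more the more it forbids. What it forbids are *events*, meaning kinds of occurrence rather than single occurrences [Po34, §§23, 31]. In the second, a theory says more the lower its logical probability [Po34, §§34-35]. He treats these as aspects of one idea. We will see that, once made numerical, they behave quite differently.

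We follow the first description, and take an event to be any recognisable kind of datum. Let $W_1,W_2,\ldots$ be a fixed acceptable numbering of the r.e. subsets of $\Sigma^*$. A language *permits* the event $W_e$ if it meets $W_e$, and *forbids* it otherwise. Put

$$s(H)=\sum\{2^{-e}\mid W_e\text{ meets }H\}.$$

The content of $H$ is then $1-s(H)$, the weight of the events which it forbids.

**Proposition 1** *Let $\mathcal C$ be a class of recursive languages which some learner identifies. On every text for $L\in\mathcal C$, from some stage on, $L$ has greater content than every other unrefuted member of $\mathcal C$.*

**Proof**

Let $W_e$ be the complement of $L$. Eventually the data include a tell-tale for $L$, and meet every $W_k$ with $k<e$ which $L$ meets. Any other unrefuted $H\in\mathcal C$ then meets all these events, and also meets $W_e$. Hence

$$s(H)-s(L)\geq 2^{-e}-\sum\{2^{-k}\mid k>e,\ W_k\neq\emptyset\}>0,$$

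since the empty set has infinitely many indices. □

This is not yet an algorithm, as $s$ is not recursive and infinitely many hypotheses are compared.

## 4 Degree of Corroboration

### 4.1 Our Definition

Let $W_{e,n}$ be the finite part of $W_e$ enumerated within $n$ steps, with $W_{e,n}=\emptyset$ for $e>n$.

**Definition 4** *The* deficit *of $H$ on $\sigma$ is*

$$\delta(H,\sigma)=\sum\{2^{-e}\mid W_{e,|\sigma|}\text{ meets }H\text{ but does not meet }\sigma^+\}.$$

*The* degree of corroboration *of $H$ by $\sigma$ is*

$$c(H,\sigma)=\begin{cases}-1&\text{if }\sigma\text{ refutes }H\\ |\sigma|-\delta(H,\sigma)&\text{otherwise.}\end{cases}$$

Thus a hypothesis gains a unit for each test it survives, and is charged for events which it permits but which have not been seen. The value is rational, and is computed from $\sigma$ by finitely many membership queries to $H$. Clearly $c$ is absolute.

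### 4.2 Properties

Since $0\leq\delta<1$, the value of $c$ is $0$ on the empty sequence, is $-1$ exactly on refutation, and otherwise increases as data are added. If $H\subseteq H'$ and neither is refuted, then $c(H,\sigma)\geq c(H',\sigma)$. On a text for $H$ the value tends to $\infty$. So $c$ meets the desiderata of [Wa99, Definition 11], taking the space of hypotheses there to be all recursive languages. The term $|\sigma|$ secures monotonicity in the data and does not affect the ranking.

The order of the data is irrelevant to $c$, but their number matters, and this is unavoidable. A function computed from $\sigma^+$ and finitely many membership queries would, for some $y\neq a$, never distinguish $\{a\}$ from $\{a,y\}$ on the text $a,a,\ldots$.

Fix a recursive function $u$ with $W_{u(x)}=\{x\}$.

**Lemma 1**

1. *If $t$ is a text for $L$, then $\delta(L,t[n])\to0$.*
2. *From a finite set $D$ we can compute a number $q(D)$ with the following property. If $D\subseteq H$, $|\sigma|\geq q(D)$ and $\delta(H,\sigma)<2^{-q(D)}$, then $D\subseteq\sigma^+$.*

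**Proof**

(1) Fix $k$. For each $e\leq k$ such that $W_e$ meets $L$, choose a string in $W_e\cap L$. For large $n$, each chosen string has appeared both in its $W_{e,n}$ and in $t[n]$. Then only events with $e>k$ contribute, so the deficit is less than $2^{-k}$.

(2) Take $q=q(D)$ so large that $x\in W_{u(x),q}$, and hence $u(x)\leq q$, for all $x\in D$. If some $x\in D$ were missing from $\sigma^+$, the event $W_{u(x)}$ would contribute at least $2^{-q}$. □

## 5 Learning with Corroboration

**Definition 5** *A* schedule *is a strictly increasing function $g$ on the positive integers, with positive integer values. The hypothesis $H_j$ is* in play *at stage $n$ if $g(j)\leq n$.*

*On input $\sigma$, the* canonical learner *$\mathcal B_g$ considers the unrefuted hypotheses in play at stage $|\sigma|$. It outputs the least index among those which maximise $c(H_j,\sigma)$, or ? if there are none.*

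This is Watson's canonical learner for *LIM-TXT*, with his $ip(n)$ equal to the number of $j$ such that $g(j)\leq n$. Larger schedules are slower. If $g$ is recursive then so is $\mathcal B_g$.

The danger for $\mathcal B_g$ is an endless supply of newcomers, each of which looks bolder than the truth when it first comes into play. The next lemma says that there is no other danger. Given an indexing, fix a recursive function $e$ such that $W_{e(i)}$ is the complement of $H_i$. This function is used only in the proofs.

**Lemma 2** *Let $(\mathcal L,\lambda)$ be a solvable problem, $g$ a schedule and $T$ a finite subset of $H_i$. Suppose that, for all but finitely many $j$,*

$$[\lambda(j)\neq\lambda(i)\ \wedge\ T\subseteq H_j]\ \Rightarrow\ H_j\text{ meets }W_{e(i),g(j)}.\tag{1}$$

*Then on every text $t$ for $H_i$ we have $\lambda(\mathcal B_g(t[n]))=\lambda(i)$ for all large $n$.*

**Proof**

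Call $H_j$ a *rival* at stage $n$ if it is in play, is unrefuted, and has $\lambda(j)\neq\lambda(i)$.

*For large $n$, every rival meets $W_{e(i),n}$:* once $T\subseteq t[n]^+$, every rival contains $T$ and has $g(j)\leq n$. This settles all $j$ which satisfy (1). For each of the finitely many other $j$ we have $H_j\neq H_i$. Either $H_j\subset H_i$ and it is eventually refuted, or it has an element outside $H_i$, which eventually enters $W_{e(i),n}$.

*For large $n$, every rival is less corroborated than $H_i$:* the data never meet $W_{e(i)}$, so every rival has deficit at least $2^{-e(i)}$. By Lemma 1 the deficit of $H_i$ is eventually smaller than this.

Since $H_i$ is unrefuted and is eventually in play, the result follows. □

## 6 Characterising Identification Types

### 6.1 LIM-learning

**Theorem 1** *A problem $(\mathcal L,\lambda)$ is solved by some recursive learner iff it is solved by $\lambda\circ\mathcal B_g$ for some recursive schedule $g$. In that case there is a recursive schedule $g_0$ such that $\lambda\circ\mathcal B_g$ solves it for every schedule $g\geq g_0$.*

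**Proof**

($\Leftarrow$) The learner $\lambda\circ\mathcal B_g$ is recursive.

($\Rightarrow$) Let the recursive learner $\mathcal M$ solve the problem. We begin with Angluin's construction [An80]. For each $i$, list the finite sequences from $H_i$ effectively as $\rho_0,\rho_1,\ldots$. Failure to be a locking sequence is witnessed by an extension from $H_i$ on which $\mathcal M$ does not output $\lambda(i)$, so it is an r.e. property. Enumerate $\rho_k^+$ into a set $T_i$ as soon as all of $\rho_0,\ldots,\rho_{k-1}$ have been found to fail. By Fact 1, $T_i$ is a finite subset of $H_i$ which includes the range of a locking sequence. Let $T_{i,n}$ be the part enumerated in $n$ steps.

*If $\lambda(j)\neq\lambda(i)$ and $T_i\subseteq H_j$, then $H_j\not\subseteq H_i$:* otherwise the locking sequence extends to a text for $H_j$ which stays within $H_i$. On this text $\mathcal M$ converges to the wrong label.

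For $i<j$ with different labels, let $d(i,j)$ be the least $n$ such that

$$T_{i,n}\not\subseteq H_j\quad\text{or}\quad H_j\text{ meets }W_{e(i),n}.$$

Put $d(i,j)=0$ if the labels agree.

*$d$ is total and recursive:* the condition is decidable for each $n$. If $T_i\not\subseteq H_j$, the first alternative eventually holds. Otherwise the second does, by the preceding claim.

Define

$$g_0(j)=j+\sum_{i<k\leq j}d(i,k).$$

*Every $g\geq g_0$ succeeds:* fix $i$, and let $j>i$ have a different label and satisfy $T_i\subseteq H_j$. The first alternative never holds, so $H_j$ meets $W_{e(i),d(i,j)}\subseteq W_{e(i),g(j)}$. Thus Lemma 2 applies with $T=T_i$. □

**Corollary 1** *Let $\mathcal L$ be any one-one indexing of $\mathcal C$. Then $\mathcal C\in$ LIM-TXT iff $\mathcal B_g$ identifies $\mathcal L$ for some recursive schedule $g$.*

**Proof**

A recursive learner for another indexing $G_1,G_2,\ldots$ yields one for $\mathcal L$. At stage $n$, replace its conjecture $k$ by the least $i\leq n$, if any, such that $H_i$ and $G_k$ agree on the first $n$ strings. Now apply Theorem 1 with $\lambda(i)=i$. □

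Watson asked for an extension to noisy data. When the errors are finite in number, no new function is needed. Call $t$ an *inaccurate text* for $L$ if it is a text for a language which differs finitely from $L$ (cf. [OSW86]).

**Corollary 2** *Let $\mathcal L$ be a one-one indexing. List effectively the non-empty sets $H_i\triangle F$ with $F$ finite, and give each the label $i$. Some recursive learner identifies $\mathcal L$ from inaccurate texts iff $\lambda\circ\mathcal B_g$, applied to this list, does so for some recursive $g$.*

**Proof**

Identifying $\mathcal L$ from inaccurate texts is the same as solving this problem. □

We can also say exactly which schedules work for all families at once. Call $g$ *dominant* if, for every total recursive $f$, we have $g(j)\geq f(j)$ for almost all $j$.

**Theorem 2** *The following are equivalent for a schedule $g$.*

1. *$g$ is dominant.*
2. *$\lambda\circ\mathcal B_g$ solves every problem which is solved by any learner, recursive or not.*
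3. *$\mathcal B_g$ identifies every one-one indexing of every class in LIM-TXT.*

**Proof**

($1\Rightarrow2$) Fix $i$, and let $T$ be the range of a locking sequence for $H_i$. As above, if $\lambda(j)\neq\lambda(i)$ and $T\subseteq H_j$ then $H_j\not\subseteq H_i$. For such $j$ let $f(j)$ be the least $n$ such that $H_j$ meets $W_{e(i),n}$, and for other $j$ let $f(j)=0$. As $T$ is a fixed finite set, $f$ is total and recursive. So $g$ dominates $f$, and Lemma 2 applies.

($2\Rightarrow3$) Immediate.

($3\Rightarrow1$) Suppose $f$ is recursive and $g(j)<f(j)$ infinitely often. Let $k(j)$ be the largest $k\leq j$ with $a^k\in W_{u(a^k),j}$, or $0$ if there is none. Then $k$ is recursive and tends to infinity. Choose effectively distinct strings $y_j\in bb^*$, with $y_j$ outside the finite set $\bigcup_eW_{e,f(j)}$. Put

$$H_1=a^*,\qquad H_j=(a^*\setminus\{a^{k(j)}\})\cup\{y_j\}\quad(j\geq2).$$

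This one-one indexing is identified by conjecturing $1$ until some $y_j$ appears, and $j$ thereafter.

Each value of $k$ is taken only finitely often. So there is a text $t$ for $a^*$ such that $a^{k(j)}\notin t[f(j)]^+$ whenever $k(j)\geq1$. Take a large $j$ with $g(j)<f(j)$, and put $n=g(j)\geq j$. At stage $n$, $H_j$ is in play and unrefuted. Every $W_{e,n}$ which meets $H_j$ also meets $H_1$. The singleton event for $a^{k(j)}$ contributes to the deficit of $H_1$ but not to that of $H_j$. Hence $\mathcal B_g(t[n])\neq1$, and this happens infinitely often. □

No dominant function is recursive, so a recursive schedule must depend on the family.

### 6.2 Conservative, Monotonic and Finite Learning

A learner subject to restrictions must sometimes wait before adopting the best hypothesis. One waiting rule suffices for all the restrictions of Definition 2.

**Definition 6** *The* patient canonical learner *$\mathcal U_g$ keeps the list $w$ of its successive conjectures, initially empty. At stage $n$, suppose $\mathcal B_g(t[n])$ is an index $i$ which is not the last entry of $w$. Let $m$ be $i$ plus the sum of the entries of $w$. The learner appends $i$ to $w$ if*

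$$n\geq g(m)\quad\text{and}\quad\delta(H_i,t[n])<2^{-g(m)}.$$

*At every stage it outputs the last entry of $w$, or ? if $w$ is empty.*

**Theorem 3** *Let the recursive learner $\mathcal M$ identify the one-one indexing $\mathcal L$. There is a recursive schedule $g_1$ such that the following hold for every schedule $g\geq g_1$.*

1. *$\mathcal U_g$ identifies $\mathcal L$.*
2. *Suppose that, on a text $t$ for a language in $\mathcal L$, $\mathcal U_g$ adopts $i_1,\ldots,i_k$ at stages $n_1<\cdots<n_k$. Then there are sequences $\sigma_1,\ldots,\sigma_k$, each properly extending the one before, such that*

$$\mathcal M(\sigma_r)=i_r\quad\text{and}\quad\sigma_r^+\subseteq t[n_r]^+\qquad(r=1,\ldots,k).$$

**Proof**

We define sequences $\sigma_w$ for certain finite lists $w$ of indices. For the empty list take the empty sequence. If $\sigma_w$ is defined and is from $H_i$, let $\sigma_{wi}$ be the first proper extension of $\sigma_w$ from $H_i$ on which $\mathcal M$ outputs $i$. One exists because $\mathcal M$ identifies $H_i$, and $i$ is its only index. Otherwise $\sigma_{wi}$ is undefined. We can decide whether $\sigma_w$ is defined, and compute it if so.

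Indices are positive, so only finitely many lists have a given sum. Take $g_0$ from Theorem 1. Choose a recursive schedule $g_1\geq g_0$ such that $g_1(m)\geq q(\sigma_w^+)$ whenever $w$ has sum $m$ and $\sigma_w$ is defined. Let $g\geq g_1$, and let $t$ be a text for $H_z$.

*$\mathcal U_g$ converges to $z$:* by Theorem 1, $\mathcal B_g$ outputs $z$ from some stage on. After that stage only $z$ can be appended. Until $z$ is the last entry, the number $m$ stays fixed. By Lemma 1(1), the two conditions of Definition 6 are eventually met.

*Whenever the list at stage $n$ is $w$, the sequence $\sigma_w$ is defined and $\sigma_w^+\subseteq t[n]^+$:* this holds initially. Suppose $i$ is appended to $w$ at stage $n$. Since $H_i$ is unrefuted,

$$\sigma_w^+\subseteq t[n]^+\subseteq H_i.$$

So $\sigma_{wi}$ is defined and is from $H_i$. The list $wi$ has sum $m$, whence $g(m)\geq q(\sigma_{wi}^+)$. Lemma 1(2) now gives $\sigma_{wi}^+\subseteq t[n]^+$.

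Part 2 follows on taking $\sigma_r=\sigma_{i_1\ldots i_r}$. □

**Corollary 3** *Fix a one-one indexing $\mathcal L$. Take any finite selection of the following requirements: conservative, strong monotonic, monotonic or finite identification, and identification with at most $k$ mind changes. If each is met for $\mathcal L$ by some recursive learner, then there is a recursive $g$ such that $\mathcal U_g$ meets them all.*

**Proof**

Let $g$ be the maximum of the schedules which Theorem 3 gives for these learners. Let $\mathcal M$ be any one of them. The last sequence in Theorem 3(2) extends to a text for the target language. Hence the successive conjectures of $\mathcal U_g$ form a subsequence of those of $\mathcal M$ on a text for the same target. All the listed requirements except conservativeness pass to subsequences. If $\mathcal M$ is conservative, then $\sigma_{r+1}$ refutes $H_{i_r}$, and therefore so does $t[n_{r+1}]$. □

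The same proof covers any requirement on the target and the sequence of conjectures which passes to subsequences.

**Corollary 4** *Let I be LIM, CONSERV, SMON or FIN. Then $\mathcal C\in$ I-TXT iff there are a one-one indexing of $\mathcal C$ and a recursive schedule $g$ for which $\mathcal U_g$ is an I-learner.*

**Proof**

($\Leftarrow$) The learner $\mathcal U_g$ is recursive.

($\Rightarrow$) By Theorem 3 and Corollary 3, it suffices to find a recursive *I*-learner for some one-one indexing. For *LIM* this was done in Corollary 1. For the other types we use a standard argument (cf. [ZL95]).

Let $\mathcal M$ be a recursive *I*-learner for an indexing $G_1,G_2,\ldots$ of $\mathcal C$. List the pairs $(G_k,\sigma^+)$ such that $\sigma$ is from $G_k$ and $\mathcal M(\sigma)=k$. Every member of $\mathcal C$ occurs as a first component. Extract a list $(H_i,T_i)$ in which it occurs just once.

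Suppose $T_i\subseteq H\in\mathcal C$, and extend the corresponding $\sigma$ to a text for $H$. We obtain $H\not\subset H_i$ for *CONSERV*, $H_i\subseteq H$ for *SMON*, and $H_i=H$ for *FIN*. In every case $T_i$ is a tell-tale.

Now let a new learner keep its conjecture while it is unrefuted. Otherwise it outputs the least $i\leq|\sigma|$ with $T_i\subseteq\sigma^+\subseteq H_i$, if there is one. On a text for $H_z$ it never conjectures a proper superset of $H_z$, so every wrong conjecture is refuted in due course. At late stages all new conjectures are at most $z$, so it converges to $z$. It is conservative, and the previous paragraph gives the *SMON* and *FIN* requirements in those cases. □

## 7 Limits of the Approach

### 7.1 Content as Improbability

We return to Popper's second description of content. Take any finitely additive probability on data streams, and let $p(H)$ be the probability that all the data lie in $H$. Then $p$ takes values in $[0,1]$, is monotone under inclusion, and satisfies

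$$p(A\cup B)+p(A\cap B)\geq p(A)+p(B).\tag{2}$$

Indeed, a stream within both $A$ and $B$ is within $A\cap B$, and a stream within either is within $A\cup B$. Any finitely additive probability on strings has the same three properties. Our function $s$ satisfies the reverse of (2).

The *$p$-learner* for a list and a schedule outputs the least index which minimises $p$ among the unrefuted hypotheses in play. Let $\mathcal C_0$ consist of the regular languages

$$E=a^*,\qquad Q_i=a^ia^*,\qquad R_{i,j}=(a^*\setminus\{a^i\})\cup\{b^j\}\qquad(i,j\geq1).$$

**Theorem 4** *$\mathcal C_0\in$ CONSERV-TXT. But for every monotone $p$ with values in $[0,1]$ which satisfies (2), every one-one listing of $\mathcal C_0$ and every schedule, the $p$-learner fails to identify $\mathcal C_0$.*

**Proof**

The sets $\{a^0\}$, $\{a^i\}$ and $\{b^j\}$ are tell-tales for $E$, $Q_i$ and $R_{i,j}$ respectively. So the learner at the end of the last proof identifies $\mathcal C_0$ conservatively.

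Write $E_i=E\setminus\{a^i\}$. There are two cases.

*Case 1: for some $k\geq1$, $p(E_i)=p(E)$ for all $i\geq k$.* We have $E_i\cup Q_i=E$ and $E_i\cap Q_i=Q_{i+1}$. By (2) and monotonicity, $p(Q_{i+1})=p(Q_i)$ for $i\geq k$. Some $Q_m$ with $m>k$ is listed after $Q_k$. On a text for $Q_m$, the learner always prefers $Q_k$ to $Q_m$.

*Case 2: $p(E_i)<p(E)$ for infinitely many $i$.* Induction on $J$ using (2) gives

$$\sum_{j=1}^J\big(p(R_{i,j})-p(E_i)\big)\leq p(E_i\cup\{b^1,\ldots,b^J\})-p(E_i)\leq1.$$

So $p(R_{i,j})\to p(E_i)$ as $j\to\infty$. For each of the infinitely many $i\geq 1$ in question, choose $j(i)$ with $p(R_{i,j(i)})<p(E)$. Take a text for $E$ which withholds each such $a^i$ until after $R_{i,j(i)}$ has come into play. At the infinitely many stages at which these hypotheses enter, the learner does not conjecture $E$. □

### 7.2 The Size Principle

The *size principle* [TG01] prefers the smallest unrefuted hypothesis. For infinite languages it is natural to measure size by giving weights to strings. Theorem 4 shows that this can fail, and one might hope for a tell-tale condition describing when it succeeds.

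**Definition 7** *A* weighting *is a finite, countably additive measure $\mu$ on $\Sigma^*$ which is positive on every string. It* suits *$\mathcal C$ if every $L\in\mathcal C$ has a finite subset $D$ such that $\mu(H)>\mu(L)$ for every other $H\in\mathcal C$ containing $D$.*

Equivalently, on every text the truth is eventually the unique smallest unrefuted member of $\mathcal C$.

We use two results of Kleene (see [Ro67, Chapter 16]). It is $\Sigma^1_1$-complete whether a recursive tree of finite sequences of natural numbers has an infinite path. Moreover, some recursive tree has an infinite path but no hyperarithmetical one.

**Theorem 5** *It is $\Sigma^1_1$-complete whether an indexed family, given by a program, is suited by some weighting. Hardness holds already for families which are recursively identifiable with one mind change. One such family is suited by a weighting, but by no hyperarithmetical weighting.*

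**Proof**

Definition 7 is arithmetical in $\mu$, so the property is $\Sigma^1_1$.

Let $\mathcal T$ be a recursive tree. Call $v=(v_0,\ldots,v_{k-1})$, with $k\geq2$, *barren* if no node of $\mathcal T$ of length $k$ is coordinatewise at most $v$. This is decidable. Take distinct strings

$$\kappa,\quad\ell_i,\quad y_j,\quad m_{i,n},\quad m'_{i,n},\quad x_{v,r,i},$$

where $i,j,n,r\geq0$, and in the last case $|v|\geq2$ and $i<|v|$. Our family contains the base languages

$$K=\{\kappa\}\cup\{m'_{i,n}\mid i,n\geq0\},$$

$$L_i=\{\ell_i\}\cup\{m_{i,n}\mid n\geq0\}\cup\{x_{v,r,i}\mid |v|>i,\ r\geq0\},$$

and the variants

$$K_{i,n,j}=(K\setminus\{m'_{i,n}\})\cup\{m_{i,n},y_j\},$$

$$L_{v,r,i}=(L_i\setminus\{m_{i,v_i},x_{v,r,i}\})\cup\{m'_{i,v_i},x_{v,r,i+1}\}\qquad(v\text{ barren},\ i<|v|).$$

Here $i+1$ is taken modulo $|v|$.

The variant $K_{i,n,j}$ is the only member containing $\{\kappa,m_{i,n},y_j\}$, and $L_{v,r,i}$ is the only member containing $\{\ell_i,x_{v,r,i+1}\}$. So Definition 7 holds automatically at the variants. Also one mind change suffices: wait for $\kappa$ or some $\ell_i$, conjecture the base language, and change if one of these finite sets appears.

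*If $\mathcal T$ has a path $f$, some weighting suits the family:* give $m_{i,n}$ and $m'_{i,n}$ equal weights. For each barren $v$ there is a position $i(v)$ with $v_{i(v)}<f(i(v))$. Choose weights such that

$$\mu(x_{v,r,i+1})>\mu(x_{v,r,i})\quad\text{for all }i\neq i(v).$$

This is possible because one link of each cycle is omitted. Scaling each pair and each cycle makes the total weight finite.

For $K$ take $D=\{\kappa\}$, noting that $\mu(K_{i,n,j})-\mu(K)=\mu(y_j)>0$. For $L_i$ take $D=\{\ell_i\}\cup\{m_{i,n}\mid n<f(i)\}$. Any other member containing this set is some $L_{v,r,i}$ with $v_i\geq f(i)$. Then $i\neq i(v)$, so that member is heavier than $L_i$.

*If $\mu$ suits the family, $\mathcal T$ has a path:* let $D_K$ and $D_i$ be the finite sets for $K$ and $L_i$. Choose $f(i)$ such that $m_{i,f(i)}\notin D_i$ and $m'_{i,f(i)}\notin D_K$. Every $K_{i,f(i),j}$ contains $D_K$, and so is heavier than $K$. Since $\mu(y_j)\to0$,

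$$\mu(m_{i,f(i)})\geq\mu(m'_{i,f(i)}).\tag{3}$$

Suppose $v=(f(0),\ldots,f(k-1))$ were barren. Choose $r$ such that $x_{v,r,i}\notin D_i$ for all $i<k$. Each $L_{v,r,i}$ then contains $D_i$, and so is heavier than $L_i$. By (3), $\mu(x_{v,r,i+1})>\mu(x_{v,r,i})$ all the way round the cycle, which is impossible.

Thus $\mathcal T$ has nodes of every length bounded by $f$, and König's lemma gives a path. Making the least choice at each step makes $f$, and the leftmost path bounded by it, arithmetical in $\mu$. All the assertions now follow from Kleene's results. □

In particular, no arithmetical condition, such as that of Fact 2, characterises these families.

### 7.3 Non-recursive Languages

Our construction uses the fact that there are only countably many recursive languages. Some such assumption is needed, even if we give up computability.

**Theorem 6** *Let $c'$ be any function from pairs (language, finite sequence) to a linearly ordered set. There is a countable class of languages, not necessarily recursive, which some learner identifies, but on which the canonical learner using $c'$ fails for every one-one listing and every schedule.*

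**Proof**

Suppose not. Take an uncountable family $(B_r)$ of infinite languages with pairwise finite intersections. Say that $A$ *threatens* $B_r$ at $\sigma$ if there are arbitrarily long extensions $\tau$ of $\sigma$, from $A\cap B_r$, with $c'(A,\tau)>c'(B_r,\tau)$. Let $F(r,\sigma)$ be the set of $r'\neq r$ such that some cofinite subset of $B_{r'}$ threatens $B_r$ at $\sigma$.

*For each $r$ there is $\sigma_r$ from $B_r$ such that $F_r=F(r,\sigma_r)$ is finite:* otherwise choose a threatening set $A_\sigma$ for each of the countably many $\sigma$ from $B_r$, using a different $r'$ each time. These sets and $B_r$ are pairwise incomparable, so they form an identifiable class by Fact 2. By supposition the canonical learner identifies it under some listing and schedule, and so has a locking sequence $\sigma$ for $B_r$. But $A_\sigma$ is eventually in play, and beats $B_r$ on an extension of $\sigma$ from $B_r$. This is a contradiction.

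*For each $r$ there are a cofinite $A_r\subset B_r$ and a non-empty extension $\rho_r$ of $\sigma_r$ from $A_r$, such that $c'(A_r,\tau)>c'(B_r,\tau)$ for all extensions $\tau$ of $\rho_r$ from $A_r$:* delete elements of $B_r\setminus\sigma_r^+$ one at a time. This gives an infinite descending chain starting with $B_r$, which is identifiable by Fact 2. Take a listing and schedule which succeed on it, and let $A_r$ be a member listed after $B_r$. Let $\rho_r$ be a non-empty locking sequence for $A_r$ extending $\sigma_r$. Ties would be resolved in favour of $B_r$, so the inequality is strict.

Uncountably many $r$ share the same sequence $\rho_r=\rho$. Among them take a countably infinite set $Z$, then an $r$ outside $Z\cup\bigcup_{z\in Z}F_z$, and then $r'\in Z\setminus F_r$. Thus $r\notin F_{r'}$ and $r'\notin F_r$. Let $\tau$ be $\rho$ followed by sufficiently many repetitions of its first item. Then

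$$c'(A_r,\tau)>c'(B_r,\tau)\geq c'(A_{r'},\tau)>c'(B_{r'},\tau)\geq c'(A_r,\tau),$$

a contradiction. □

## 8 Examples

**Example 1** *Let $\mathcal C$ be the class of closed discs in $\mathbb Q^2$ with rational centre and radius.*

Watson identifies this class with a corroboration function designed from its geometry. By Corollary 1, our function identifies it without that knowledge.

However, no weighting suits it. Let $L$ be the unit disc and let $D\subseteq L$ be finite. Choose a rational boundary point $x\notin D$, and a rational $\beta\in(0,1)$ exceeding $\langle z,x\rangle$ for all $z\in D$. For small rational $\varepsilon>0$, the disc with centre $-\varepsilon x$ and radius $1+\beta\varepsilon$ contains $D$ and omits $x$. Its points outside $L$ lie in the annulus $1<|z|\leq1+2\varepsilon$, whose weight tends to $0$ with $\varepsilon$. So it is eventually lighter than $L$.

With events, each of these discs pays the same fixed price for permitting a point outside $L$, however thin the excess.

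**Example 2** *Let hypotheses be regular languages, given by finite automata.*

Modify Definition 4 by letting $W_1,W_2,\ldots$ enumerate the regular sets, with $W_{e,n}=W_e$ for $e\leq n$ and $W_{e,n}=\emptyset$ otherwise. The function remains recursive, because we can decide whether two regular sets meet. The proofs of Lemmas 1(1) and 2 are unchanged. If $T$ is a tell-tale for $H_i$ in a one-one list, condition (1) holds for all $j\geq e(i)$. So this one function identifies every identifiable one-one list of regular languages under *every* schedule.

## 9 Relation to Earlier Work

Rankings fitted to a given class are known to be sufficient for learning. Besides [Wa99], Baltag, Gierasimczuk and Smets [BGS19] obtain a plausibility order for each identifiable class, without computability. Wiehagen's thesis [Wi91] proposes that a learner can always be put in enumerative form. In Theorem 1 the ranking is recursive and is chosen before the class.

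Uniform methods have also been studied. Kapur and Bilardi [KB92] showed that learners for identifiable indexed families cannot be synthesised uniformly, so some dependence on the family must remain. Baliga, Case and Jain [BCJ99] do obtain synthesis for behaviourally correct learning with r.e. indices.

The closest algorithm to ours is that of Kleinberg and Mullainathan [KM24]. It favours a consistent language which is contained, on a finite initial part, in all earlier consistent ones. Kalavasis, Mehrotra and Velegkas [KMV25] observed that, with an oracle for inclusion, this identifies every identifiable class. Our use of the complement of the target is a form of that idea. Their comparison refers to the other members of the class. We replace those by a weighted list of all r.e. tests, in the manner of Martin-Löf [ML66], and we replace the oracle by a recursive schedule.

The connection between dominating functions and tell-tales is due to Hölzl, Jain and Stephan [HJS16]. Theorem 2 is its counterpart for our fixed function.

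Delaying a learner's conjectures is a familiar device; see [KP16]. Lange and Zeugmann [LZ95] showed that monotonicity can cost mind changes when hypothesis spaces are not required to be one-one. Corollary 3 rules out such a conflict within a fixed one-one indexing. Finally, Charikar, Kleinberg and Pabbaraju [CKP26] study independence of the class for annotations attached to the data. Theorem 6 concerns the corresponding question for scores of hypotheses.

## 10 Conclusions and Future Work

For one-one indexings of recursive languages, Popper's rule is a complete method of identification in the limit, with a degree of corroboration fixed once and for all. What varies from family to family is how long one must wait. The same function handles classification, finitely inaccurate data and, with a waiting rule, the usual restrictions on learners. Of Popper's two descriptions of content, the weight of forbidden events supports this result, while improbability, in the sense of Section 7.1, does not.

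We make no claim of efficiency. The schedules may be very slow, and the numerical values of $c$ depend on the chosen numbering of events. We have not treated set-driven or refuting learners, or data with infinitely many errors. It would be useful to know which natural families admit a system of events for which polynomial time and polynomially many well-chosen examples suffice.
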